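\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Noise Floor of Black Box Conditional Gradient:\\ Sharp Thresholds for Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an $L$-smooth convex function to accuracy $\eps$ over a set of diameter $D$ in $\R^d$, using function values that carry an adversarial error of size $\Delta$. The known guarantee for Frank-Wolfe with the \texttt{JAGUAR} estimator requires $\eps/\Delta\gtrsim d\kappa$, where $\kappa=LD^2/\eps$. We determine, up to logarithmic factors, the largest $\Delta$ that any randomized method can tolerate. The result covers the unit ball of every symmetric norm and every query budget from polynomial to exponential. For polynomial budgets, the critical ratio $\eps/\Delta$ on the $\ell_p$-ball with $1\le p\le2$ is
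\[
\min\Big\{d,\ \kappa^{\frac{p}{3p-2}}d^{\frac{2p-2}{3p-2}},\ \kappa d^{1-\frac1p}\Big\}.
\]
On the simplex it is $\min\{d,\kappa\}$, and for $d\ge\kappa$ the unmodified \texttt{JAGUAR} method attains it. On the nuclear and spectral norm balls it is $\min\{d,\sqrt{d\kappa}\}$. The upper bounds use an estimator that clips Gaussian smoothing by coordinate differences. The lower bounds hide a sparse shift of a Huber function.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} zero-order optimization, Frank-Wolfe methods, adversarial noise, lower bounds.

\section{Introduction}

The Frank-Wolfe (FW) method \cite{fw,jaggi} is used on sets where linear minimization is cheap, such as the simplex, $\ell_p$-balls and matrix norm balls. When only noisy values $f_\delta=f+\delta$ are available, the gradient is usually replaced by one of two estimators. The first is the full-approximation
\begin{equation}\label{eq:full}
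\widetilde\nabla f_\delta(x)=\sum_{i=1}^d\frac{f_\delta(x+\tau e_i)-f_\delta(x-\tau e_i)}{2\tau}\,e_i .
\end{equation}
The second is randomized smoothing \cite{ns},
\begin{equation}\label{eq:smooth}
\frac{f_\delta(x+\sigma Z)-f_\delta(x)}{\sigma}\,Z,\qquad Z\sim\mathcal N(0,I_d).
\end{equation}
Veprikov, Bogdanov, Minashkin and Beznosikov \cite{jaguar} introduced \texttt{JAGUAR}, which stores \eqref{eq:full} and refreshes one coordinate per step. They also asked how noise affects such methods. If $|\delta|\le\Delta$, their error bound stops decreasing at the level $D\sqrt{dL\Delta}$.

A deterministic error cannot be averaged away, so some floor must exist. However, exhaustive search reaches accuracy $\mathcal O(\Delta)$. The true floor therefore depends on the number of oracle calls, and it may also depend on the feasible set. This leads to three questions.

$\bullet$ \textit{How much noise can any zero-order method tolerate on a given set with a given budget?}

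$\bullet$ \textit{Is \texttt{JAGUAR} optimally robust on the simplex and the Euclidean ball, the sets on which it was tested?}

$\bullet$ \textit{Which estimator makes the Frank-Wolfe method optimally robust on other sets?}

\subsection{Our contributions}

$\bullet$ We give a formula for the noise threshold on every convex body that is invariant under permutations and sign changes of the coordinates. It is tight up to logarithms for every budget above a fixed polynomial (Section \ref{sec:threshold}).

$\bullet$ We remove the factor $\sqrt d$ from the floor of \texttt{JAGUAR} on the simplex. In high dimension, no method with a polynomial budget improves the new floor by more than logarithms (Section \ref{sec:jaguar}).

$\bullet$ We combine \eqref{eq:full} and \eqref{eq:smooth} into a clipped estimator. With it, Frank-Wolfe attains the threshold in polynomial time whenever the formula improves on the classical level $\eps/d$ (Section \ref{sec:clip}).

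$\bullet$ We prove the matching lower bounds, and we also find the threshold for all orthogonally invariant matrix balls (Section \ref{sec:lower}).

$\bullet$ When smoothness is measured in the norm whose unit ball is the feasible set, we show that $\ell_1$ is the most robust of all norms and $\ell_2$ is the least robust. Polytopes with few vertices and with few facets attain the two extremes (Section \ref{sec:norms}).

\subsection{Related work}

Belloni et al.\ \cite{blnr} showed that sampling tolerates $\Delta\asymp\eps/d$ on any convex body. Singer and Vondr\'ak \cite{sv} proved lower bounds for erroneous oracles. Risteski and Li \cite{rl} found the polynomial-budget threshold for nonsmooth $M$-Lipschitz functions in Euclidean geometry. Dorn et al.\ \cite{dorn2} give a version of that lower bound with explicit dependence on the budget. Loginov et al.\ \cite{loginov} study admissible noise for strongly convex, highly smooth functions. The lower bounds in \cite{dorn1} concern exact values.

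For smooth convex functions, the standard smoothing argument \cite{rl,survey} shows that $\eps/\Delta\gtrsim\sqrt{d\kappa}$ suffices. We do not claim this bound or the bound $d$ as new. To our knowledge, the threshold for smooth convex functions was not known as a function of the feasible set, even for the simplex. Table \ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\caption{The ratio $\eps/\Delta$ that suffices with a polynomial budget, up to logarithms.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|c|c|}
\hline
Source & Objective & Set & $\eps/\Delta$ & Lower bound\\\hline
Sampling \cite{blnr} & convex & any & $d$ & \\\hline
Risteski, Li \cite{rl} & Lipschitz & $\ell_2$-ball & $\min\{d,\sqrt d\,MD/\eps\}$ & matching\\\hline
Smoothing & smooth & any & $\sqrt{d\kappa}$ & \\\hline
\texttt{JAGUAR} \cite{jaguar} & smooth & any & $d\kappa$ & \\\hline
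This paper & smooth & simplex & $\min\{d,\kappa\}$ & matching\\\hline
This paper & smooth & symmetric body & $\Lambda_1$ in \eqref{eq:Lambda} & matching\\\hline
This paper & smooth & matrix balls & $\min\{d,\sqrt{d\kappa}\}$ & matching\\\hline
\end{tabular}
\end{table}

Several tools are borrowed. Hiding a small random slope from the queries goes back to \cite{sv,rl}. Extension of smooth convex functions by convex envelopes appears in \cite{alm}. Transfer of lower bounds through linear maps is used in \cite{gn,dorn1}. Reweighting one Gaussian sample to serve a whole ball is from \cite{bjlls,resque}. The Markov chain in Lemma \ref{lem:sample} is the proximal sampler of \cite{lst,ccsw}.

\section{Main results}

We study the problem $f^*:=\min_{x\in Q}f(x)$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants whose values may change between occurrences.

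\begin{assumption}[Domain]
The set $Q\subset\R^d$ is known, compact and convex. Its diameter $D$ satisfies $\kappa:=LD^2/\eps\ge128$.
\end{assumption}

\begin{assumption}[Objective]
The function $f$ is convex on $\R^d$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Noise]
The oracle returns $f_\delta(x)=f(x)+\delta(x)$, where $\delta$ is an arbitrary Borel function with $|\delta|\le\Delta$ on $\R^d$.
\end{assumption}

This is the deterministic setting of \cite{jaguar}. We state it on all of $\R^d$ because the schemes \eqref{eq:full} and \eqref{eq:smooth} query points outside $Q$.

A method with budget $N$ makes at most $N$ adaptive, possibly random, oracle calls and returns $\widehat x\in Q$. It \emph{tolerates} $\Delta$ if $f(\widehat x)-f^*\le\eps$ with probability at least $2/3$ for all admissible $f$ and $\delta$. Let $\Delta^*(Q,\eps,N)$ be the supremum of the levels that some method with budget $N$ tolerates.

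We write $\approx$ for equality up to factors polynomial in $\ln(d\kappa)$. A \emph{polynomial budget} is $N=(d\kappa)^A$ for a fixed, sufficiently large $A$.

\subsection{The noise threshold on symmetric sets}\label{sec:threshold}

A convex body $K\subset\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Let $r_s$ be the largest Euclidean length of a vector of the form $a(e_1+\dots+e_s)$ in $K$, and let $\kappa_s=Lr_s^2/\eps$. For an integer $k\ge1$, define
\begin{equation}\label{eq:Lambda}
\Lambda_k(K)=\max\Bigg\{1,\ \max_{k\le s\le d}\ \min\bigg\{\frac{s\kappa_s}{k},\ \sqrt{\frac dk}\,\min\{\kappa_s,\sqrt{\kappa_s}\},\ \frac dk\bigg\}\Bigg\},
\end{equation}
with $\Lambda_k=1$ for $k>d$.

\begin{theorem}[Noise threshold]\label{thm:main}
Let $Q$ be a symmetric body and let $N\ge(d\kappa)^C$. Then
\[
\frac{c}{\ln^{7/2}(d\kappa)}\cdot\frac{\eps}{\Lambda_{\lceil\ln N\rceil}(Q)}\ \le\ \Delta^*(Q,\eps,N)\ \le\ C\,\frac{\eps}{\Lambda_{\lceil\ln N\rceil}(Q)} .
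\]
In particular, $\Delta^*\approx\eps/\Lambda_1(Q)$ for a polynomial budget.
\end{theorem}

\begin{corollary}[Polynomial budget]\label{cor:lp}
For a polynomial budget,
\[
\frac{\eps}{\Delta^*}\approx
\begin{cases}
\min\{d,\kappa\}&\text{on the simplex},\\[2pt]
\min\big\{d,\ \kappa^{\frac p{3p-2}}d^{\frac{2p-2}{3p-2}},\ \kappa d^{1-\frac1p}\big\}&\text{on an $\ell_p$-ball with }1\le p\le2,\\[2pt]
\min\{d,\sqrt{d\kappa}\}&\text{on an $\ell_p$-ball with }2\le p\le\infty.
\end{cases}
\]
\end{corollary}

\begin{corollary}[Larger budgets]\label{cor:budget}
For every $N\ge(d\kappa)^C$,
\[
\frac\eps{\Delta^*}\approx1+\frac{\min\{d,\kappa\}}{\ln N}\ \text{ on the simplex},\qquad
\frac\eps{\Delta^*}\approx1+\min\bigg\{\frac d{\ln N},\sqrt{\frac{d\kappa}{\ln N}}\bigg\}\ \text{ on the $\ell_2$-ball}.
\]
\end{corollary}

Appendix \ref{app:rest} derives these statements from Theorems \ref{thm:upper} and \ref{thm:lower} below.

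\textbf{Discussion.} Solving for $\eps$ gives the best accuracy at a given noise level, within the range $\kappa\ge128$. With a polynomial budget it is $\min\{d\Delta,D\sqrt{L\Delta}\}$ on the simplex and $\min\{d\Delta,(dLD^2\Delta^2)^{1/3}\}$ on the Euclidean ball. Going below the floor is expensive. On the simplex with $d\ge\kappa$, and for noise between the threshold and $\eps/\mathrm{polylog}(d\kappa)$, the smallest budget satisfies $\ln N\approx LD^2\Delta/\eps^2$.

Each term of the minimum in \eqref{eq:Lambda} corresponds to one technique: coordinate differences, smoothing and sampling. The index $s$ is the number of nonzero coordinates of the hardest point to find.

\subsection{Frank-Wolfe via \texttt{JAGUAR}}\label{sec:jaguar}

Algorithm 3 of \cite{jaguar} starts with $x^0\in Q$ and the table $h^0=\widetilde\nabla f_\delta(x^0)$. At step $n$ it obtains $h^{n+1}$ by overwriting one uniformly random entry with the corresponding entry of $\widetilde\nabla f_\delta(x^n)$. It then sets
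\[
s^n\in\arg\min_{s\in Q}\ip{h^{n+1}}s,\qquad x^{n+1}=x^n+\gamma_n(s^n-x^n),\qquad\gamma_n=\frac4{n+8d}.
\]

\begin{theorem}[Noise floor of \texttt{FW via JAGUAR}]\label{thm:jaguar}
Let $D_1$ be the $\ell_1$-diameter of $Q$ and let $F_0=f(x^0)-f^*$. Then
\[
\E f(x^n)-f^*\le\frac{28\,d\max\{LD^2,F_0\}}{n+8d}+D_1\Big(\frac{L\tau}2+\frac\Delta\tau\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:jaguar}.

\textbf{Discussion.} The bound in \cite{jaguar} has $\sqrt d\,D$ in place of $D_1$. The improvement is elementary: staleness is measured in $\ell_2$ and noise in $\ell_\infty$. On the simplex $D_1=2$, so the floor is $\mathcal O(\sqrt{L\Delta})$. By Corollary \ref{cor:lp}, this is optimal up to logarithms among all methods with a polynomial budget when $d\ge\kappa$. On the Euclidean ball, the same corollary shows that other methods tolerate much more noise than this bound allows.

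\subsection{Frank-Wolfe via clipped smoothing}\label{sec:clip}

The bias of \eqref{eq:full} is small in $\ell_\infty$, and the bias of \eqref{eq:smooth} is small in $\ell_2$. Algorithm \ref{alg} applies both schemes to the smoothed function and projects the second estimate onto a box around the first. The projection preserves both guarantees.

\begin{algorithm}[ht]
\caption{Clipped smoothing estimator}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} point $x$, radii $\rho\ge\sigma>0$, batch size $B$, $\tau=\sqrt{\Delta/L}$, $\eta=2\sqrt{L\Delta}$
\State Sample $Z_1,\dots,Z_B\sim\mathcal N(0,I_d)$ and compute $g^0=\widetilde\nabla f_\delta(x)$
\State $p=\frac1B\sum_j\widetilde\nabla f_\delta(x+\sigma Z_j)$
\State $q=g^0+\frac1{B\rho}\sum_j\big(f_\delta(x+\rho Z_j)-f_\delta(x)-\rho\ip{g^0}{Z_j}\big)Z_j$
\State \textbf{Return} $g$, where $g_i$ is the point of $[p_i-\eta,\,p_i+\eta]$ nearest to $q_i$
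\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $Q$ be contained in a symmetric body $K$, and let $\kappa$ be computed from the diameter of $K$. For every integer $1\le k\le d$, some method with budget $(d\kappa)^{Ck}$ tolerates
\[
\Delta=\frac{c\,\eps}{\Lambda_k(K)\ln^2(2d)} .
\]
If $k=1$ and $\Lambda_1(K)<d$, the method is Frank-Wolfe with steps $2/(n+2)$ and the estimator of Algorithm \ref{alg}. It uses $\lceil200\kappa\rceil$ linear minimizations over $Q$ and $\mathrm{poly}(d,\kappa)$ other operations.
\end{theorem}

Appendix \ref{app:upper} gives the parameters and the proof.

\textbf{Discussion.} On the $\ell_p$-ball with $1<p<2$, the bias bounds for \eqref{eq:full} and \eqref{eq:smooth} alone require $\eps/\Delta\gtrsim\kappa d^{2-2/p}$ and $\eps/\Delta\gtrsim\sqrt{d\kappa}$, respectively. In high dimension, clipping improves on both by a power of $d$. It works because the few large coordinates of a feasible point are charged the $\ell_\infty$ error, while its many small coordinates are charged the $\ell_2$ error. In the remaining cases of the theorem we count only oracle calls.

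\subsection{Lower bounds}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T$ be a linear map of norm at most $1$ such that $T(Q)$ contains a symmetric body $K$, possibly of smaller dimension. If $k\ge C\ln(2N)$, then
\[
\Delta^*(Q,\eps,N)\le C\eps/\Lambda_k(K).
\]
\end{theorem}

\begin{theorem}[Matrix balls]\label{thm:matrix}
Let $Q\subset\R^{n\times n}$ be a convex body invariant under $X\mapsto UXV$ for all orthogonal $U,V$, and let $d=n^2$. For a polynomial budget, $\eps/\Delta^*\approx\min\{d,\sqrt{d\kappa}\}$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}.

\textbf{Discussion.} A slope along a dense random direction is invisible to every fixed query. On an $\ell_p$-ball with $p<2$, however, the long directions are sparse, and a long step along one coordinate would reveal a sparse linear term. We therefore hide a small sparse \emph{shift} of a Huber function, whose effect on each coordinate saturates. A convex envelope then extends this local slope to a distant point of low value, without changing the function at the queried points.

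Theorem \ref{thm:matrix} shows that low rank does not help in the way sparsity does. The nuclear norm ball is as sensitive to noise as the Frobenius ball.

\subsection{Arbitrary norms}\label{sec:norms}

The Frank-Wolfe method is affine invariant, so it is also natural to measure smoothness in the norm defined by $Q$.

\begin{theorem}[Every norm]\label{thm:norm}
Let $Q$ be the unit ball of any norm on $\R^d$. Define $\Delta^*$ for convex functions that are $L$-smooth in this norm, and let $\kappa=L/\eps\ge128$. For a polynomial budget, up to logarithmic factors,
\[
\min\{d,\kappa\}\ \lesssim\ \eps/\Delta^*\ \lesssim\ \min\{d,\sqrt{d\kappa}\}.
\]
The left bound is tight whenever $Q$ has polynomially many vertices. The right bound is tight whenever $Q$ has polynomially many facets.
\end{theorem}

The proof is in Appendix \ref{app:rest}.

\textbf{Discussion.} For $d\ge\kappa$, no norm allows a polynomial-budget method to beat the Frank-Wolfe floor $\sqrt{L\Delta}$ by more than logarithms.

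\section{Conclusion}

We determined, up to logarithms, how much adversarial noise smooth convex optimization tolerates on the standard Frank-Wolfe domains. On the high-dimensional simplex, \texttt{JAGUAR} is already optimally robust. On general symmetric bodies, the polynomial-budget threshold is attained by Frank-Wolfe with clipped smoothing, or by sampling when the threshold is $\eps/d$.

Three questions remain open. We have no formula for arbitrary convex sets. We did not optimize the degree of the polynomial budget. Finally, the lower bounds use worst-case noise and need not hold for exact rounding, which is the deterministic noise in the experiments of \cite{jaguar}.

\appendix
\part*{Supplementary Material}

\section{Auxiliary Lemmas and Facts}

\subsection{Finite differences and smoothing}
For a unit vector $w$, smoothness gives
\begin{equation}\label{eq:fd}
\Big|\frac{f_\delta(x+\tau w)-f_\delta(x-\tau w)}{2\tau}-\ip{\nabla f(x)}w\Big|\le\frac{L\tau}2+\frac\Delta\tau .
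\end{equation}
For $\tau=\sqrt{\Delta/L}$, the right side is at most $\eta=2\sqrt{L\Delta}$.

Let $f^\sigma(x)=\E f(x+\sigma Z)$. This function is convex and $L$-smooth, and $0\le f^\sigma-f\le Ld\sigma^2/2$. Moreover $\nabla f^\sigma(x)=\E f(x+\sigma Z)Z/\sigma$, and $\|\nabla f^\rho-\nabla f^\sigma\|\le L\sqrt{d(\rho^2-\sigma^2)}$ for $\rho\ge\sigma$.

\subsection{Inexact Frank-Wolfe step}
Let $F$ be convex and $L$-smooth, with minimizer $x^*$ on a compact convex set of diameter at most $D$. Let $s$ minimize $\ip g\cdot$ on this set, and put $x^+=x+\gamma(s-x)$. Smoothness, convexity and $\ip g{s-x^*}\le0$ give
\begin{equation}\label{eq:fw}
F(x^+)-F(x^*)\le(1-\gamma)\big(F(x)-F(x^*)\big)+\gamma\ip{\nabla F(x)-g}{s-x^*}+\tfrac12\gamma^2LD^2 .
\end{equation}
Suppose that $\gamma_n=2/(n+2)$ and that the inner product has expectation at most $\chi$ at every step. By induction, the expected gap after $n\ge1$ steps is at most $\chi+2LD^2/(n+2)$.

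\subsection{Probabilistic inequalities}\label{app:prob}
Let $X_i$ be independent and centered, with $|X_i|\le b$ and $\sum\E X_i^2\le V$. Bernstein's inequality states that $|\sum X_i|\le\sqrt{2Vt}+bt$ with probability at least $1-2e^{-t}$.

We also use three standard facts \cite{bgl}.
\begin{itemize}
\item A $\theta^{-1}$-strongly log-concave measure has Poincar\'e constant at most $\theta$. Under it, each coordinate deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\theta)}$.
\item Multiplying a density by $e^\phi$ and normalizing increases the Poincar\'e constant by a factor of at most $e^{\sup\phi-\inf\phi}$.
\item A quadratic polynomial $X$ in Gaussian variables satisfies $\|X\|_{L^t}\le t\|X\|_{L^2}$ for $t\ge2$.
\end{itemize}

\subsection{Regularity of the threshold formula}
\begin{lemma}\label{lem:reg}
The sequence $\Lambda_k$ is nonincreasing, and $\Lambda_k\le m^{3/2}\Lambda_{mk}$ for every integer $m\ge1$.
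\end{lemma}
\begin{proof}
Monotonicity is clear. If $mk>d$, then $\Lambda_k\le m$. Otherwise fix $s\ge k$ and let $s'=\max\{s,mk\}\le ms$. Averaging $a(e_1+\dots+e_s)$ over permutations of the first $s'$ coordinates shows that $s'\kappa_{s'}\ge s\kappa_s$. In particular $\kappa_{s'}\ge\kappa_s/m$. Replacing $(s,k)$ by $(s',mk)$ therefore decreases each of the three terms in \eqref{eq:Lambda} by a factor of at most $m^{3/2}$.
\end{proof}

\section{Proof of the noise floor of \texttt{FW via JAGUAR}}\label{app:jaguar}

\begin{proof}[Proof of Theorem \ref{thm:jaguar}]
Let $\bar h^n$ be the table of exact partial derivatives at the points where the entries of $h^n$ were computed. By \eqref{eq:fd}, $\|h^n-\bar h^n\|_\infty\le\zeta:=L\tau/2+\Delta/\tau$.

Put $u_n=(\E\|\bar h^{n+1}-\nabla f(x^n)\|^2)^{1/2}$, so that $u_0=0$. The refresh sets one independent uniform coordinate of $\bar h^n-\nabla f(x^n)$ to zero. Hence
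\[
u_n\le\sqrt{1-1/d}\,\big(u_{n-1}+LD\gamma_{n-1}\big).
\]
We have $\sqrt{1-1/d}\,(4d+1)\le4d-1$ and $\gamma_{n-1}\le(1+\frac1{8d})\gamma_n$. By induction, $u_n\le4dLD\gamma_n$.

Let $F_n=\E f(x^n)-f^*$. The inner product in \eqref{eq:fw} has expectation at most $Du_n+D_1\zeta$, so
\[
F_{n+1}-D_1\zeta\le(1-\gamma_n)(F_n-D_1\zeta)+5dLD^2\gamma_n^2 .
\]
Set $A=7d\max\{LD^2,F_0\}$. Then $F_0\le A\gamma_0$. If $F_n-D_1\zeta\le A\gamma_n$, the right side is at most $A\gamma_n(1-\gamma_n/4)\le A\gamma_{n+1}$. The theorem follows by induction.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

In this section $D$ is the diameter of $K$, $\Lambda=\Lambda_k(K)$ and $J=\lceil\log_2d\rceil+1$. We prove Theorem \ref{thm:upper} for $\Delta=c_0\eps/(J^2\Lambda)$, where $c_0$ is a small absolute constant.

\subsection{Result for the case $\Lambda<d/k$}

Here $\eps/\Delta\le\mathrm{poly}(d)$. Define
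\[
b=\Lambda\sqrt{k/d},\qquad R_1=\sqrt{\Lambda\eps/L},\qquad R_2=\sqrt{\max\{b,b^2\}\,\eps/L}.
\]
Since $\Lambda<d/k$, we have $R_2\le R_1$. The smoothing radii are
\[
\sigma^2=\frac{\eps}{50Ld},\qquad\rho^2=\sigma^2+\sigma_0^2,\qquad
\sigma_0^2=\begin{cases}0,&b\ge1,\\ \Delta/(L\sqrt{dk}),&b<1.\end{cases}
\]
Let $B_2$ be the unit ball, and let $B_{(k)}$ be the set of its vectors with at most $k$ nonzero entries. Put
\[
\|e\|_{(k)}=\max_{w\in B_{(k)}}\ip ew,\qquad S=J\cdot\operatorname{conv}\big(R_1B_{(k)}\cup R_2B_2\big).
\]

\begin{lemma}[Covering]\label{lem:cover}
The body $K$ is covered by at most $(3d\sqrt\kappa)^k$ translates of $S$. If $k=1$, then $K\subset S$.
\end{lemma}
\begin{proof}
For every $s\ge k$, the minimum in \eqref{eq:Lambda} is at most $\Lambda<d/k$. It is therefore attained by one of the first two terms, which means that
\begin{equation}\label{eq:alt}
\sqrt{s/k}\;r_s\le R_1\qquad\text{or}\qquad r_s\le R_2 .
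\end{equation}
Take $x\in K$ and order its coordinates by decreasing absolute value. By symmetry and convexity, the coordinate of rank $s$ has absolute value at most $r_s/\sqrt s$. Split $x$ into a head, with ranks $1,\dots,k$, and at most $J-1$ blocks, with ranks in $(s,2s]$ for $s=k,2k,4k,\dots$

Such a block has norm at most $r_s$. It is also a sum of $s/k$ vectors that are $k$-sparse and have norm at most $\sqrt{k/s}\,r_s$. By \eqref{eq:alt}, every block lies in $S/J$. If $k=1$, the same argument with $s=1$ applies to the head, so $x\in S$.

For general $k$, take a $\sqrt{\eps/L}$-net of the ball of radius $D$ in each $k$-dimensional coordinate subspace. These nets have at most $(3d\sqrt\kappa)^k$ points in total. The head differs from one of them by a vector of $R_1B_{(k)}\subset S/J$.
\end{proof}

\begin{lemma}[Estimate in $\ell_2$]\label{lem:dense}
For any $x$, using $e^{3k}\mathrm{poly}(d)$ calls, one can compute a vector $q$ such that, with probability at least $1-1/d$,
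\[
\|q-\nabla f^\rho(x)\|\le C\Big(\eta+\frac{\Delta}{\rho\sqrt k}\Big).
\]
For $k=1$, the vector $q$ of Algorithm \ref{alg} with $B=\lceil Cd^5\eps/\Delta\rceil$ has this property.
\end{lemma}
\begin{proof}
Let $g^0=\widetilde\nabla f_\delta(x)$ and $\psi(z)=f_\delta(x+z)-f_\delta(x)-\ip{g^0}z$. By \eqref{eq:fd},
\[
|\psi(z)|\le2\Delta+\sqrt d\,\eta\|z\|+\tfrac L2\|z\|^2\le4d\Delta+L\|z\|^2 .
\]
Since $L\rho^2\le\eps$, it follows that $\|\psi(\rho Z)\|_{L^4}\le Cd\eps$.

First let $k=1$. Then $\E q-\nabla f^\rho(x)=\E\,\delta(x+\rho Z)Z/\rho$. The inner product of this vector with any unit vector is at most $\Delta/\rho$. Also
\[
\E\|q-\E q\|^2\le\frac{Cd^3\eps^2}{\rho^2B}\le\frac{Cd^4L\eps}B .
\]
Chebyshev's inequality gives the claim.

For general $k$, let $\lambda=\min\{\tau,\rho\sqrt k\}$. For a unit vector $w$,
\[
\Psi(w):=\E\psi(\lambda w+\rho Z)=\E\Big[\psi(\rho Z)\exp\Big(\frac{\lambda\ip wZ}\rho-\frac{\lambda^2}{2\rho^2}\Big)\Big].
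\]
The exponential weight has fourth moment at most $e^{6k}$. The expression in brackets thus has second moment at most $Cd^2\eps^2e^{3k}$. The query points $x+\rho Z$ do not depend on $w$, so one sample serves all directions.

Fix a symmetric $\frac12$-net of the sphere with at most $2\cdot5^d$ points. By the median of means and a union bound, $e^{3k}\mathrm{poly}(d)$ calls estimate $\Psi$ to within $\Delta$ on the whole net with probability at least $1-1/d$.

The quantity $\ip{g^0}w+(\Psi(w)-\Psi(-w))/(2\lambda)$ is a central difference of $f^\rho$ with noise at most $\Delta$. By \eqref{eq:fd}, we obtain $\ip{\nabla f^\rho(x)}w$ to within $L\lambda/2+2\Delta/\lambda$ for all $w$ in the net. Let $q$ minimize the largest discrepancy with these estimates. Then $\|q-\nabla f^\rho(x)\|\le4(L\lambda/2+2\Delta/\lambda)$, as required.
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
For any $x$, using $(2d)^{Ck}$ calls, one can compute a vector $g$ with
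\[
\E\max_{z\in S}|\ip{g-\nabla f^\sigma(x)}z|\le\eps/100 .
\]
For $k=1$, this vector is the output of Algorithm \ref{alg}.
\end{lemma}
\begin{proof}
Let $W$ be a union of $\frac12$-nets of the unit spheres of all $k$-dimensional coordinate subspaces. Then $|W|\le(5d)^k$ and $\|e\|_{(k)}\le2\max_{w\in W}|\ip ew|$. For $k=1$, take $W=\{e_1,\dots,e_d\}$.

Draw $B\ge\eps/\Delta$ Gaussian vectors $Z_j$. For $w\in W$, let $p_w$ be the average of the central differences along $w$ at the points $x+\sigma Z_j$. Let $g$ be the Euclidean projection of the vector $q$ from Lemma \ref{lem:dense} onto
\[
P=\{z:\ |\ip zw-p_w|\le\eta\ \text{ for all }w\in W\}.
\]
By \eqref{eq:fd}, the vector $\bar g=\frac1B\sum_j\nabla f(x+\sigma Z_j)$ always lies in $P$. Therefore
\[
\|g-\bar g\|_{(k)}\le4\eta,\qquad\|g-\bar g\|\le\min\{\|q-\bar g\|,\ 4\eta\sqrt d\}.
\]
Moreover $\E\|\bar g-\nabla f^\sigma(x)\|\le L\sigma\sqrt{d/B}\le\eta$. On the event where Lemma \ref{lem:dense} fails we use the bound $4\eta\sqrt d$. For $e=g-\nabla f^\sigma(x)$, this gives
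\[
\E\|e\|_{(k)}\le5\eta,\qquad\E\|e\|\le C\Big(\eta+\frac\Delta{\rho\sqrt k}+L\sigma_0\sqrt d\Big).
\]
Now $\max_{z\in S}|\ip ez|\le J(R_1\|e\|_{(k)}+R_2\|e\|)$, and $R_2\eta\le R_1\eta=2\sqrt{\Lambda\eps\Delta}$. It remains to bound the last two terms.

$\bullet$ If $b\ge1$, then $\sigma_0=0$ and $R_2\Delta/(\rho\sqrt k)=\sqrt{50}\,\Lambda\Delta\le\sqrt{50\Lambda\eps\Delta}$.

$\bullet$ If $b<1$, then $\Delta/(\rho\sqrt k)$ and $L\sigma_0\sqrt d$ are both at most $(d/k)^{1/4}\sqrt{L\Delta}$. The product of this number with $R_2$ equals $\sqrt{\Lambda\eps\Delta}$.

The expectation is thus at most $CJ\sqrt{\Lambda\eps\Delta}=C\sqrt{c_0}\,\eps$. This is at most $\eps/100$ for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $\Lambda<d/k$]
Intersect $Q$ with the translates from Lemma \ref{lem:cover}. On each nonempty piece, run $\lceil200\kappa\rceil$ Frank-Wolfe steps for $f^\sigma$ with the estimator of Lemma \ref{lem:clip}. Return the final iterate with the smallest oracle value. For $k=1$, the only piece is $Q$.

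The difference of two points of a piece lies in $2S$, so \eqref{eq:fw} applies with $\chi=\eps/50$. Also $0\le f^\sigma-f\le\eps/100$. On a piece that contains a minimizer of $f$, the final iterate therefore satisfies $\E f(x)-f^*\le\eps/25$. By Markov's inequality, its gap is at most $\eps/2$ with probability above $2/3$. The final selection loses at most $2\Delta\le\eps/2$. The total number of calls is $(d\kappa)^{\mathcal O(k)}$.
\end{proof}

\subsection{Result for the case $\Lambda\ge d/k$}

In this case Theorem \ref{thm:upper} follows from the next lemma. For $k=1$ it recovers the tolerance of \cite{blnr}.

\begin{lemma}\label{lem:sample}
For $1\le k\le d$, some method with budget $e^{Ck}\mathrm{poly}(d,\kappa)$ tolerates $\Delta=k\eps/(20d)$.
\end{lemma}
\begin{proof}
All measures below live on the affine hull of $Q$. Let $\beta=10d/\eps$, so that $2\beta\Delta=k$, and let $\pi\propto e^{-\beta f_\delta}\mathbf 1_Q$. Contracting $Q$ by the factor $\frac12$ towards a minimizer shows that
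\[
\int_Qe^{-\beta(f-f^*)/2}\le2^d\int_Qe^{-\beta(f-f^*)} .
\]
Hence $\pi(f-f^*>\eps)\le e^k2^de^{-\beta\eps/2}\le(2e^{-4})^d<0.04$. It suffices to sample approximately from $\pi$.

\emph{Mixing.} Fix $x^0\in Q$ and compare $\pi$ with the density proportional to $\exp(-\beta f-\|x-x^0\|^2/(2D^2))$ on $Q$. By Appendix \ref{app:prob}, $\pi$ has Poincar\'e constant at most $C_P=e^{k+1}D^2$.

Let $X\sim\pi$ and $Y=X+\sqrt\theta Z$. Consider the Markov chain that draws $Y$ given $X$, and then $X$ given $Y$. For bounded $\phi$, put $\Phi(x)=\E\phi(x+\sqrt\theta Z)$. Then $\nabla\Phi(x)=\E\phi(x+\sqrt\theta Z)Z/\sqrt\theta$, so $\|\nabla\Phi(x)\|^2\le\operatorname{Var}(\phi(Y)\mid X=x)/\theta$. The Poincar\'e inequality gives
\[
\operatorname{Var}\Phi(X)\le\frac{C_P}\theta\big(\operatorname{Var}\phi(Y)-\operatorname{Var}\Phi(X)\big).
\]
The transition operator is the product of the map $\phi\mapsto\Phi$ and its adjoint. Its norm on centered functions is therefore at most $C_P/(C_P+\theta)$.

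Compute $g^0=\widetilde\nabla f_\delta(x^0)$ with $\tau=\sqrt{\Delta/L}$, and put $h=f_\delta-\ip{g^0}\cdot$. On $Q$,
\[
|h(x)-h(x')|\le G\|x-x'\|+2\Delta,\qquad G=3\sqrt d\,LD .
\]
So $\beta h$ varies by at most $U=\beta GD+k=\mathrm{poly}(d,\kappa)$. Start the chain from the known law $\pi_0\propto e^{-\beta\ip{g^0}x}\mathbf 1_Q$, which satisfies $\pi_0\le e^U\pi$. After $n=\mathcal O((1+C_P/\theta)U)$ steps, the chain is within $0.01$ of $\pi$ in total variation.

\emph{One step.} The law of $X$ given $Y=y$ is proportional to $e^{-\beta h}\nu_y$, where $\nu_y\propto e^{-\|x-y\|^2/(2\theta)}\pi_0$. The measure $\nu_y$ is known and $\theta^{-1}$-strongly log-concave. Let $m_y\in Q$ be its mean. Outside the ball of radius $1/(\beta G)$ around $m_y$, the conditional law has mass at most
\[
2d\,e^U\exp\big(-1/(2d\theta\beta^2G^2)\big).
\]
For a suitable $\theta=D^2/\mathrm{poly}(d,\kappa)$, this is below $0.01/n$. We may thus restrict every step to this ball, at a total cost of $0.01$ in probability.

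On the ball, $\beta|h(x)-h(m_y)|\le1+k$. Rejection sampling from the restriction of $\nu_y$ accepts with probability at least $e^{-2-2k}$. We stop the method if it exceeds $100$ times the resulting bound on the expected number of calls. The total failure probability is at most $0.07$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

Multiplying $f$, $\eps$ and $\Delta$ by a common factor, we assume $L=16$. For $\tau\in(0,\infty]$, let $H$ be the Huber function: $H(t)=t^2/2$ for $|t|\le\tau$, and $H(t)=\tau|t|-\tau^2/2$ otherwise.

\begin{lemma}\label{lem:trivial}
For every budget, $\Delta^*\le4\eps$.
\end{lemma}
\begin{proof}
Take $x_\pm\in Q$ at distance $D$, and let $w=(x_+-x_-)/D$. Put $\tau=8\eps/(LD)\le D/2$ and $f_\pm(x)=LH(\ip w{x-x_\pm})$. Then $|f_+-f_-|\le8\eps$, so $(f_++f_-)/2$ is a valid oracle for both functions at noise level $4\eps$. Both have minimum $0$ on $Q$, but $\max\{f_+,f_-\}\ge LH(D/2)\ge2\eps$ everywhere. No output is correct for both.
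\end{proof}

\subsection{The hard function}

Let $g(x)=\sum_iH(x_i)$ and $y(x)=\nabla g(x)$. Coordinate by coordinate, one checks that
\begin{equation}\label{eq:huber}
\ip{y(x)}x-g(x)=\tfrac12\|y(x)\|^2\le g(x),\qquad\|y(x)\|_\infty\le\tau .
\end{equation}
Fix $E\ge8\eps$ and a vector $u$ with $\|u\|^2\le E$. Define
\begin{gather*}
g_u(x)=g(x-u)-\tfrac12\|u\|^2,\\
M(A,x)=\max_{0\le\mu\le1}\big\{(1-\mu)A+\mu(2g(x)-E)-E\mu^2\big\},\qquad h_u(x)=M(g_u(x),x).
\end{gather*}

\begin{lemma}\label{lem:hard}
If $g(x)\ge8E$, then $h_u(x)=2g(x)-2E$. Moreover, for every $v$ there is a convex $16$-smooth function $f$ with $f(v)\le-2\eps$ that equals $h_u$ at every $x$ satisfying
\begin{itemize}
\item[(H1)] $\ip{y(x)}v\le\eps+\frac14\|y(x)\|^2$;
\item[(H2)] $g(x)\ge8E$ or $\ip{y(x-u)}v\le-2\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $y=y(x)$ and $y'=y(x-u)$. The function $h_u$ is a maximum of convex functions, so it is convex. The maximizing $\mu$ is $(2g-E-g_u)/(2E)$ clipped to $[0,1]$, and $\nabla h_u=(1-\mu)y'+2\mu y$.

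By smoothness of $g$ and \eqref{eq:huber},
\[
g_u\le g-\ip yu\le g+\tfrac14\|y\|^2+\|u\|^2\le\tfrac32g+E .
\]
If $\mu<1$, then $2g-g_u<3E$, and hence $g<8E$. This proves the first claim.

When $\mu<1$ we also have $\|y\|\le4\sqrt E$, so $\|2y-y'\|\le\|y\|+\|u\|\le5\sqrt E$. The map $\nabla h_u$ is locally Lipschitz. Along any unit-speed line, its derivative has norm at most $2+25E/(2E)<16$ almost everywhere. Thus $h_u$ is $16$-smooth.

Let $*$ denote the convex conjugate, and define
\[
P(z)=\ip zv+2\eps+\tfrac1{32}\|z+u\|^2,\qquad f=\big(\max\{h_u^*,P\}\big)^* .
\]
Both $h_u^*$ and $P$ are $\frac1{16}$-strongly convex. So is their maximum, and therefore $f$ is convex and $16$-smooth. Also $f\le h_u$ and $f(v)\le P^*(v)=-2\eps$.

Let $z=\nabla h_u(x)$. If $P(z)\le h_u^*(z)$, then $f(x)\ge\ip zx-h_u^*(z)=h_u(x)$. We verify this inequality under (H1) and (H2). By \eqref{eq:huber},
\[
h_u^*(z)=\ip zx-h_u(x)=\tfrac{1-\mu}2\|y'+u\|^2+\mu(\|y\|^2+E)+E\mu^2 .
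\]
By convexity, $P(z)\le(1-\mu)P(y')+\mu P(2y)$. If $\mu<1$, then $g(x)<8E$, and (H2) gives $P(y')\le\frac1{32}\|y'+u\|^2$. By (H1),
\[
P(2y)\le4\eps+\tfrac12\|y\|^2+\tfrac1{32}\big(8\|y\|^2+2E\big)\le\|y\|^2+E .
\]
Hence $P(z)\le h_u^*(z)$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $\|T\|\le1$ and $t\ge\ln(17N)$. Let $(u,v)$ be random, with $v\in T(Q)$ and $\|u\|^2\le E$ with probability at least $1-e^{-t}$. Let $A\ge0$ be a fixed Borel function. Suppose that for every fixed $x$, with probability at least $1-5e^{-t}$, we have (H1), (H2) and
\begin{itemize}
\item[(H3)] $g(x)\ge8E$ or $|g_u(x)-A(x)|\le\Delta_0$.
\end{itemize}
Then $\Delta^*(Q,\eps,N)\le4\Delta_0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:trivial}, we may assume $\Delta_0<\eps$. Define $\bar h(x)=M(A(x),x)$ if $g(x)<8E$, and $\bar h(x)=2g(x)-2E$ otherwise. This function is nonnegative and does not depend on $(u,v)$.

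Let $f$ be the function from Lemma \ref{lem:hard}. Since $M$ is $1$-Lipschitz in its first argument, (H1)--(H3) imply $|f(x)-\bar h(x)|\le\Delta_0$. Let $f_\delta(x)$ be $\bar h(x)$ clipped to $[f(x)-\Delta_0,f(x)+\Delta_0]$. The instance is $f\circ T$ with oracle $f_\delta\circ T$. On the exceptional event for $(u,v)$, use the zero function instead.

Run a given method against $\bar h\circ T$. Its $N$ queries and its output $\widehat x$ are independent of $(u,v)$. Except with probability $(5N+6)e^{-t}<2/3$, the exceptional event does not occur and the images of all these points satisfy (H1)--(H3). In that case the run on the true instance is identical, and
\[
f(T\widehat x)\ge-\Delta_0>-\eps,\qquad\min_Qf\circ T\le f(v)\le-2\eps .
\]
The average success probability is thus below $2/3$, so the method fails the requirement on some instance.
\end{proof}

\subsection{Result for symmetric bodies}

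\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here $d$ denotes the dimension of $K$. Lemma \ref{lem:trivial} handles the term $1$ in \eqref{eq:Lambda}, so fix $s$ with $k\le s\le d$. Let $C_1$ be a large absolute constant and let $t=k/C_1$. By the assumption on $k$, we have $t\ge\ln(17N)$. Set
\begin{gather*}
r^2=\min\{r_s^2,\ \eps d/k\},\qquad a=\frac r{\sqrt s},\qquad\alpha=\frac{24\eps}{sa},\\
E=\max\{8\eps,\ s\alpha^2\},\qquad\tau=\max\{2\alpha,\ 16\sqrt{E/d}\}.
\end{gather*}
Let $\xi_1,\dots,\xi_d$ be independent. Each equals $1$ or $-1$ with probability $s/(4d)$ each, and $0$ otherwise. Put $v=a\xi$ and $u=\alpha\xi$. With probability at least $1-e^{-s/6}$, the vector $\xi$ has at most $s$ nonzero entries. Then $v\in K$ and $\|u\|^2\le E$.

Let $\omega=r\sqrt{Et/d}$. Since $r^2E=\max\{8\eps r^2,576\eps^2\}$, we have $\omega\le24\eps/\sqrt{C_1}$. Also $a\tau t\le\max\{48\eps/C_1,16\omega\}$. For large $C_1$, therefore,
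\begin{equation}\label{eq:small}
\omega\le\eps/8,\qquad a\tau t\le\eps/8,\qquad r^2t/d\le\eps/8 .
\end{equation}
Fix $x$, and write $y=y(x)$ and $y'=y(x-u)$.

\emph{Condition (H1).} By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\ip yv\le\|y\|\,r\sqrt{t/d}+a\tau t .
\end{equation}
The right side is at most $\frac14\|y\|^2+r^2t/d+a\tau t$. So (H1) follows from \eqref{eq:small}.

If $g(x)\ge8E$, nothing else is required. From now on let $g(x)<8E$, so that $\|y\|\le4\sqrt E$.

\emph{Condition (H2).} Inequality \eqref{eq:bern} now gives $\ip yv\le4\omega+a\tau t\le\eps$. Let $I=\{i:|x_i|\le\tau/2\}$. Outside $I$ we have $|y_i|>\tau/2$, so at most $4\|y\|^2/\tau^2\le d/4$ indices lie outside $I$. The expected number of indices $i\in I$ with $\xi_i\ne0$ is at least $3s/8$. By Chernoff's bound, there are at least $s/8$ of them with probability at least $1-e^{-s/12}$.

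For $i\in I$ we have $y_i'=y_i-\alpha\xi_i$, because $\alpha\le\tau/2$. For every $i$ we have $(y_i'-y_i)\xi_i\le0$, because $H'$ is nondecreasing. Hence
\[
\ip{y'}v\le\ip yv-\alpha as/8\le\eps-3\eps=-2\eps .
\]

\emph{Condition (H3).} Take $A(x)=\E g_u(x)$. Then $g_u(x)=g(x)+\sum_i\phi_i$, with independent terms
\[
\phi_i=H(x_i-\alpha\xi_i)-H(x_i)-\tfrac12\alpha^2\xi_i^2 .
\]
For $i\in I$ we have $\phi_i=-\alpha\xi_iy_i$, which has mean zero. For $i\notin I$, Jensen's inequality gives $\E\phi_i\ge-\alpha^2/2\ge-H(x_i)$. These two observations hold at every $x$, so $A\ge0$.

For $i\notin I$ we also have $|\phi_i|\le\frac54\alpha\tau|\xi_i|$. Thus $|\phi_i|\le3\alpha|y_i\xi_i|$ for all $i$. By Bernstein's inequality and $t\le s$, with probability at least $1-2e^{-t}$,
\[
|g_u(x)-A(x)|\le3\alpha\|y\|\sqrt{st/d}+6\alpha\tau t\le108\,\alpha\sqrt{Est/d}+12\alpha^2t=:\Delta_0 .
\]

The three conditions fail with total probability at most $5e^{-t}$, so Lemma \ref{lem:hide} gives $\Delta^*\le4\Delta_0$. Put $\bar\kappa=r^2/\eps=\min\{\kappa_s/16,\ d/k\}$. Substituting $\alpha$ and $E$, we obtain
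\[
\frac{\Delta_0}\eps\le C\bigg(\frac{\sqrt{k/d}}{\min\{\bar\kappa,\sqrt{\bar\kappa}\}}+\frac k{s\bar\kappa}\bigg).
\]
If $\bar\kappa=d/k$, the right side is at most $Ck/d$. Otherwise it is at most a constant times the sum of the reciprocals of the first two terms in \eqref{eq:Lambda}. Choosing the best $s$ proves the theorem.
\end{proof}

\subsection{Result for matrix balls}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
The set $Q$ lies in the Frobenius ball of radius $D/2$. Theorem \ref{thm:upper} with $k=1$, applied to this ball, provides the required method.

For the lower bound, let $t=\ln(17N)$ and $r^2=\min\{D^2/4,\ \eps d/(C_1t^2)\}$ with $C_1$ large. Since $\kappa\ge128$, we have $D^2/4\ge2\eps$. If $r^2<2\eps$, then $d\le2C_1t^2$ and Lemma \ref{lem:trivial} suffices. So let $r^2\ge2\eps$. Take $X\in Q$ with $\|X\|=r$, and let $v=UXV$ with independent Haar orthogonal matrices $U,V$.

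Write independent standard Gaussian matrices in polar form as $G=US$ and $G'=S'V$, with $S,S'$ independent of $U,V$. By invariance, $\E S=\E S'=mI$. H\"older's inequality, together with $\E\operatorname{tr}S^2=n^2$ and $\E\operatorname{tr}S^4\le3n^3$, gives $m^2\ge n/3$.

For a fixed matrix $x$, the variable $\ip x{GXG'}$ is a Gaussian quadratic polynomial with $L^2$ norm $r\|x\|$. Its conditional mean given $U,V$ is $m^2\ip xv$. By Jensen's inequality and Appendix \ref{app:prob}, $\|\ip xv\|_{L^t}\le3tr\|x\|/n$. Hence, with probability at least $1-e^{-t}$,
\[
|\ip xv|\le9tr\|x\|/\sqrt d\le9\|x\|\sqrt{\eps/C_1}.
\]
Now apply Lemma \ref{lem:hide} with $\tau=\infty$, $E=8\eps$, $u=3\eps v/r^2$ and $A=g=\frac12\|\cdot\|^2$. Here $y(x)=x$ and $\|u\|^2\le E$. The last display gives (H1). If $g(x)<8E$, it also gives $\ip xv\le\eps$, so $\ip{x-u}v\le-2\eps$, which is (H2). In the same case,
\[
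|g_u(x)-g(x)|=|\ip xu|\le\frac{Ct\,\eps^{3/2}}{r\sqrt d}\le\frac{Ct^2\eps}{\min\{d,\sqrt{d\kappa}\}} .
\]
This is (H3) with the required $\Delta_0$.
\end{proof}

\section{Proof of the remaining statements}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the right inequality, apply Theorem \ref{thm:lower} with $k$ a constant multiple of $\lceil\ln N\rceil$, and use Lemma \ref{lem:reg}. For the left inequality, apply Theorem \ref{thm:upper} with $k=\min\{d,\lfloor\ln N/(C\ln(d\kappa))\rfloor\}$. If $k=d$, then $\Lambda_k=1$. Otherwise Lemma \ref{lem:reg} gives $\Lambda_k\le C\ln^{3/2}(d\kappa)\,\Lambda_{\lceil\ln N\rceil}$. The claim for polynomial budgets also follows from Lemma \ref{lem:reg}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:lp} and \ref{cor:budget}]
On an $\ell_p$-ball, $\kappa_s=\kappa_1s^{1-2/p}$. If $p\ge2$, then $\kappa_d=\kappa/4$ and the maximum in \eqref{eq:Lambda} is attained at $s=d$. Thus
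\[
\Lambda_k=\max\big\{1,\min\{d/k,\sqrt{d\kappa_d/k}\}\big\}.
\]

Let $1\le p\le2$, so that $\kappa_1=\kappa/4$, and let $k=1$. If $d\le\kappa_1$, the choice $s=1$ gives $\Lambda_1=d$, in agreement with the claim. Let $d>\kappa_1$. The term $s\kappa_s$ is nondecreasing in $s$, while $\sqrt{d\kappa_s}$ and $\sqrt d\,\kappa_s$ are nonincreasing. It meets them at $s=(d/\kappa_1)^{p/(3p-2)}$ and at $s=\sqrt d$, respectively. Its values at these points are
\[
\kappa_1^{\frac p{3p-2}}d^{\frac{2p-2}{3p-2}}\qquad\text{and}\qquad\kappa_1d^{1-\frac1p}.
\]
So $\Lambda_1$ equals the smaller of the two, up to a constant factor from rounding $s$.

If $p=1$, then $s\kappa_s=\kappa_1$ for all $s$. The choice $s=k$ shows that $\Lambda_k=\max\{1,\min\{d,\kappa_1\}/k\}$ for every $k$.

Finally, the simplex lies in the unit $\ell_1$-ball, so Theorem \ref{thm:upper} applies to it. For the lower bound let $m=\lfloor d/2\rfloor$ and $Tx=(x_i-x_{m+i})_{i\le m}/\sqrt2$. This map has norm $1$, and the image of the simplex contains the $\ell_1$-ball of radius $1/\sqrt2$ in $\R^m$. So Theorem \ref{thm:lower} applies as well.
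\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
\emph{Methods.} Choose coordinates in which $B_2$ is the ellipsoid of least volume containing $Q$. By John's theorem, $B_2/\sqrt d\subset Q$, and there are points $w_i\in Q$ and weights $c_i>0$ with $\sum c_iw_iw_i^\top=I$ and $\sum c_i=d$. In particular, $f$ is $dL$-smooth in the Euclidean norm. By Lemma \ref{lem:sample}, the level $\eps/(20d)$ is tolerated.

Almost everywhere, $\operatorname{tr}\nabla^2f=\sum c_i\,w_i^\top\nabla^2f\,w_i\le Ld$. By the heat equation, the bound $0\le f^\sigma-f\le Ld\sigma^2/2$ still holds. Take $\rho^2=\sigma^2=\eps/(50Ld)$, and run Frank-Wolfe on $f^\sigma$ with the unclipped vector $q$ of Algorithm \ref{alg}. As in Lemma \ref{lem:dense}, the bias of $q$ has Euclidean norm at most $\Delta/\sigma$, and a polynomial batch makes its standard deviation at most $\eps/100$. Since $Q\subset B_2$, inequality \eqref{eq:fw} shows that $\Delta=c\eps\sigma\asymp\eps/\sqrt{d\kappa}$ is tolerated.

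If $Q$ has polynomially many vertices, estimate $\ip{\nabla f(x)}w$ at each vertex $w$ by \eqref{eq:fd}, which holds for unit vectors of the given norm. Move towards the vertex with the smallest estimate. The linear subproblem is then solved to within $4\sqrt{L\Delta}$, so $\Delta=c\eps/\kappa$ is tolerated.

\emph{Lower bounds.} Let $\|\cdot\|_Q$ be the given norm and $\|\cdot\|_*$ its dual. If $\|Tx\|_2\le\|x\|_Q$ for all $x$, then composition with $T$ turns a Euclidean $L$-smooth function into one that is $L$-smooth in $\|\cdot\|_Q$. The proof of Theorem \ref{thm:lower} therefore applies to such $T$. In Lemma \ref{lem:trivial}, take $x_\pm=\pm x$ with $\|x\|_Q=1$, and let $w$ be a norming functional of $x$.

The proportional Dvoretzky-Rogers theorem \cite{bs}, applied to the dual space, gives $m\ge d/2$ functionals $\varphi_j$ with
\[
\|z\|_\infty\le\Big\|\sum_{j\le m}z_j\varphi_j\Big\|_*\le C\|z\|_2\qquad\text{for all }z\in\R^m .
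\]
Put $Tx=(\varphi_j(x))_{j\le m}/C$. Then $\|Tx\|_2\le\|x\|_Q$, and $T(Q)$ contains the $\ell_1$-ball of radius $1/C$. Theorem \ref{thm:lower} gives $\eps/\Delta^*\ge c\min\{d,\kappa\}/\ln(2N)$.

Now let $Q$ have $F$ facets. By \cite{flm}, the largest dimensions of $2$-Euclidean subspaces of a $d$-dimensional normed space and of its dual have product at least $cd$. The first of these dimensions is at most $C\ln F$. So there are $m\ge cd/\ln F$ functionals with $\|z\|_2\le\|\sum z_j\varphi_j\|_*\le2\|z\|_2$. For the corresponding map $T$, the set $T(Q)$ contains the Euclidean ball of radius $\frac12$ in $\R^m$. Theorem \ref{thm:lower} gives
\[
\frac\eps{\Delta^*}\ge\frac{c\min\{d,\sqrt{d\kappa}\}}{\ln F\,\ln(2N)} .\qedhere
\]
\end{proof}

\end{document}
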